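\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\KSD}{\mathrm{KSD}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T_\pi}
\newcommand{\cE}{\mathcal E}
\newcommand{\fm}{\mathfrak m}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Kernel HSI Inequalities and Sharp Small-Noise Rates\\
for Langevin-Regularized SVGD}
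\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langevin-regularized Stein variational gradient descent with noise strength
$\eps$ dissipates relative entropy at the rate $\KSD^2+\eps I$, where KSD is
the kernel Stein discrepancy and $I$ is the Fisher information. For standard
kernels, existing last-iterate entropy bounds use only the second term. They
give convergence on the time scale $1/\eps$ of the Langevin diffusion alone.
We determine what the Stein interaction adds.

Our main tool bounds relative entropy by KSD and Fisher information together.
It holds for smooth stationary kernels on $\R^d$ and extends to exchangeable
$N$-particle laws, with KSD evaluated at the empirical measure. It shows that,
down to accuracy $\delta$ and up to logarithms, the log-Sobolev constant of
the target can be replaced by $\omega^2$, where $\omega$ is the frequency at
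which the spectral density of the kernel falls to $\eps/\delta$. The result is
global, controls the last iterate at finite $N$, and needs no convexity. A
fixed accuracy is reached in time $\eps^{-(1-1/s)+o(1)}$ for the Mat\'ern
kernel of Sobolev order $s$, and in time $\eps^{-1}(\log(1/\eps))^{-1+o(1)}$
for the Gaussian kernel. In both cases the total injected noise tends to zero.
We prove matching lower bounds for the nonlinear flow with a Gaussian target.
We also identify the exact worst-case exponential rate of the mean-field flow
as $t\to\infty$. It is of order $\eps\log(1/\eps)$, under a mild extra
condition in the case of the Gaussian kernel.
\end{abstract}

\section{Introduction}

\subsection{Background: two sources of entropy dissipation}

Stein variational gradient descent (SVGD) \cite{LW16,Liu17} moves $N$ particles
toward a target $\pi\propto e^{-V}$ on $\R^d$ along the velocity
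\[
 v_\rho(x)=\int B(x,y)\,\rho(dy),\qquad
 B(x,y)=-k(x,y)\nabla V(y)+\nabla_2k(x,y),
\]
evaluated at their empirical measure $\mu^N_t$. The Langevin-regularized
version \cite{ZZCC20,PBS24,BK26} adds a small multiple of the overdamped
Langevin dynamics:
\begin{equation}\label{eq:particles}
 dX_i^N=\{v_{\mu_t^N}(X_i^N)-\eps\nabla V(X_i^N)\}\,dt+\sqrt{2\eps}\,dW_i,
 \qquad 1\le i\le N.
\end{equation}
Let $P^N_t$ be the joint law and let
$h_N(t)=N^{-1}\KL(P_t^N\|\pi^{\otimes N})$ be the entropy per particle.
Building on \cite{BBG25}, Banerjee and Kim \cite{BK26} proved that
\begin{equation}\label{eq:intro-diss}
 h_N'(t)\le-\E\,\KSD^2(\mu_t^N\|\pi)-\frac\eps N I(P_t^N\|\pi^{\otimes N})
 +\frac{C^\star}N .
\end{equation}
When $\pi$ satisfies a log-Sobolev inequality (LSI) with constant $\alpha$,
they deduced
\begin{equation}\label{eq:baseline}
 h_N(t)\le e^{-2\alpha\eps t}h_N(0)+\frac{C^\star}{2\alpha\eps N},
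\end{equation}
and used this to prove uniform-in-time propagation of chaos.

The passage from \eqref{eq:intro-diss} to \eqref{eq:baseline} discards the
Stein term. Thus \eqref{eq:baseline} shows that the interaction does little
harm, but its rate is the one obtained with $k=0$. The mean-field rate in
\cite{PBS24} has the same feature.

Used alone, the Stein term gives time-averaged KSD bounds
\cite{KSALG20,BBG25,Imp26} and time-averaged propagation of chaos \cite{BBK26}.
It does not control entropy, because the Stein log-Sobolev inequality
$\KSD^2\ge c\,\KL$ fails for regular kernels \cite{DNS23,KSALG20}. Stronger
conclusions have been obtained with specially designed kernels
\cite{CSW24,TdH26}, with a resolvent modification of the algorithm
\cite{HBBG26}, or near equilibrium \cite{CCCF26}. Table~\ref{tab:related} lists
the closest results.

\begin{table}[ht]
\centering\footnotesize
\caption{Closely related convergence results.}\label{tab:related}
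\renewcommand{\arraystretch}{1.2}
\begin{tabular}{p{0.15\textwidth}p{0.33\textwidth}p{0.42\textwidth}}
\hline
Work & Setting & Conclusion\\
\hline
\cite{BBG25,Imp26} & $\eps=0$, finite $N$, smooth kernels & Time-averaged KSD rates\\
\cite{CSW24} & $\eps=0$, mean field, rough kernels weighted by the target & Exponential decay of entropy\\
\cite{CCCF26} & $\eps=0$, mean field, Riesz-type kernels & Local convergence rates\\
\cite{PBS24,BK26} & $\eps>0$, smooth kernels & Last iterate at the Langevin rate $\alpha\eps$\\
This paper & $\eps>0$, smooth stationary kernels & Last iterate in entropy, at finite $N$, at a kernel-dependent rate $\gg\eps$\\
\hline
\end{tabular}
\end{table}

\subsection{The small-noise problem}

The dynamics \eqref{eq:particles} resemble SVGD only when $\eps$ is small, and
this is where \eqref{eq:baseline} degenerates. Priser, Bianchi and Salim
\cite{PBS24} close by asking how the regularization strength affects the rate
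of convergence. Banerjee and Kim \cite[Section~9.2]{BK26} also raise the
small-noise limit. They point out that a mean-field Stein inequality alone would
not supply the long-time estimate for the particle system, and they list a
finite-particle coercivity estimate among the possible missing ingredients.

Linearization suggests that the two terms in \eqref{eq:intro-diss} should
cooperate. Let $k(x,y)=\Psi(x-y)$. The noise damps a perturbation of frequency
$\omega$ at rate $\eps\omega^2$. The interaction damps it at rate
$\omega^2\widehat\Psi(\omega)$ times the local density. Each mechanism is
strong at the frequencies where the other is weak. There are three obstacles to
turning this into a theorem. The estimate must hold for entropy, far from
equilibrium. The two dissipation terms concern different objects, namely the
empirical measure and the joint law. Finally, the interaction is almost blind
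to a small mass far out in the tails.

\subsection{Main contributions}

Throughout, $\ell=\log(1/\eps)$.\\

\textbf{1. A kernel HSI inequality and finite-particle coercivity.}
Theorem~\ref{thm:hsi} states that, up to logarithmic factors and a tail term,
\[
 \KL(\rho\|\pi)\lesssim\frac{I(\rho\|\pi)}{\omega^2}
 +\frac{\KSD(\rho\|\pi)}{\omega\sqrt{\fm(\omega)}}\qquad\text{for every }\omega\ge1.
\]
Here $\fm(\omega)$ is essentially the value of $\widehat\Psi$ at frequency
$\omega$. Theorem~\ref{thm:hsiN} extends the inequality to exchangeable laws,
in terms of exactly the two quantities dissipated in \eqref{eq:intro-diss}.

The name comes from the HSI inequality of Ledoux, Nourdin and Peccati
\cite{LNP15}. Theirs involves a much stronger Stein discrepancy, which is
infinite for empirical measures. We smooth a solution of Stein's equation to
place it in the reproducing kernel Hilbert space (RKHS), as in
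\cite{GM17,KBGM22}. The new steps are to pay for the smoothing error with
Fisher information and to adapt the test function to $\rho$. The idea of
applying a one-particle inequality to conditional laws is taken from Chen, Ren
and Wang \cite{CRW22}.\\

\textbf{2. Accelerated last-iterate convergence, with matching lower bounds.}
Our main result is Theorem~\ref{thm:main}. Up to powers of
$\log(\omega/\delta)$, it says that
\[
 \fm(\omega)\gtrsim\frac\eps\delta,\qquad
 N\gtrsim\frac1{\eps\omega^2\delta},\qquad
 t\gtrsim\frac1{\eps\omega^2}
 \qquad\Longrightarrow\qquad h_N(t)\le\delta .
\]
This is \eqref{eq:baseline} with $\alpha$ replaced by $\omega^2$, and $\omega$
can be taken to diverge as $\eps\downarrow0$. So the system converges at times
when the Langevin part alone would have moved the particles by $o(1)$. The
effect is analogous to enhanced dissipation by stirring \cite{CKRZ08}, although
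here the velocity is generated by the particles. For Mat\'ern kernels the gain
is polynomial in $1/\eps$. Theorem~\ref{thm:lower} shows that the resulting
time scales are attained by the nonlinear flow.\\

\textbf{3. The exact long-time rate.}
At very high accuracy the tails limit the gain. Theorems~\ref{thm:gap} and
\ref{thm:late} identify the worst-case exponential rate of the mean-field
entropy as $2\lambda_\eps$, where $\lambda_\eps$ is the spectral gap of the
linearized flow, and prove that $\lambda_\eps\asymp\eps\ell$. No kernel in our
class does better. In particular, none has an $\eps$-uniform exponential rate.\\

\textbf{Summary of rates.}
Let $\mu_t$ be the mean-field limit. Let $T_\eps(\delta)$ be the least time at
which $\KL(\mu_t\|\pi)\le\delta$ for every initial law with
$\frac12\le d\mu_0/d\pi\le2$. Table~\ref{tab:main} collects the results.

\begin{table}[ht]
\centering\small
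\caption{Dependence on the noise strength. The lower bounds in the middle
column are for the standard Gaussian target. The last entry uses
Assumption~\ref{ass:gap}.}\label{tab:main}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Kernel & $T_\eps(\delta)$ for small fixed $\delta$ & Rate as $t\to\infty$\\
\hline
$k=0$ (Langevin) & $\asymp\eps^{-1}$ & $\asymp\eps$\\
Mat\'ern of order $s$ & between $c\,\eps^{-(1-1/s)}$ and $C\ell^C\eps^{-(1-1/s)}$ & $\asymp\eps\ell$\\
Gaussian & between $c/(\eps\ell)$ and $C(\log\ell)^C/(\eps\ell)$ & $\asymp\eps\ell$\\
\hline
\end{tabular}
\end{table}

\subsection{Organization}

Sections~\ref{sec:setup} and \ref{sec:ass} give the notation, the assumptions
and a tail estimate. Section~\ref{sec:hsi} proves the functional inequalities,
and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:apps}
treats Mat\'ern and Gaussian kernels, including the lower bounds.
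Section~\ref{sec:late} finds the long-time rate, and Section~\ref{sec:disc}
discusses what remains open. The appendix concerns Stein's equation.

\section{Setup and notation}\label{sec:setup}

Normalize $V$ so that $\pi=e^{-V}$. We write $|\cdot|$ for the Euclidean norm,
$\|\cdot\|$ for the norm of $L^2(\pi)$, $B_R$ for the centered ball of radius
$R$, and $\langle x\rangle=(1+|x|^2)^{1/2}$. For $\rho=r\pi$,
\[
 \KL(\rho\|\pi)=\int r\log r\,d\pi,\qquad I(\rho\|\pi)=4\|\nabla\sqrt r\|^2 .
\]
Set $\cT\phi=\nabla\cdot\phi-\nabla V\cdot\phi$, $L=\cT\nabla$ and
$Q_t=e^{tL}$. The RKHS $\cH$ of vector fields associated with
$k(x,y)=\Psi(x-y)$ satisfies
\[
 \|\phi\|_{\cH}^2=c_d\int\frac{|\widehat\phi(\zeta)|^2}{\widehat\Psi(\zeta)}\,d\zeta,
 \qquad \|\phi\|_\infty^2\le\Psi(0)\|\phi\|_{\cH}^2 .
\]
With $\xi_\pi(y)=B(\cdot,y)\in\cH$, we have $v_\rho=\int\xi_\pi\,d\rho$ and
\begin{equation}\label{eq:witness}
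 \langle v_\rho,\phi\rangle_{\cH}=\int\cT\phi\,d\rho,\qquad
 \KSD(\rho\|\pi)=\|v_\rho\|_{\cH}.
\end{equation}
For $f\in L^2(\pi)$ put $Sf=\int\xi_\pi f\,d\pi$. If $f\in H^1(\pi)$,
integration by parts gives
\begin{equation}\label{eq:S}
 Sf=-\Psi*(\pi\nabla f),\qquad
 \langle Sf,\phi\rangle_{\cH}=-\int\phi\cdot\nabla f\,d\pi .
\end{equation}
The kernel enters our rates through its spectral profile
\begin{equation}\label{eq:profile}
 \fm(\omega):=\omega^{-2}\inf_{|\zeta|\le\omega}(1+|\zeta|^2)\widehat\Psi(\zeta),
 \qquad\omega\ge1 .
\end{equation}

The mean-field law $\mu_t=r_t\pi$ is the law of the McKean--Vlasov diffusion
associated with \eqref{eq:particles}. With $v_t=v_{\mu_t}$, it solves
\begin{equation}\label{eq:mf}
 \partial_tr=\eps Lr-\cT(v_tr).
\end{equation}
Put $i_N(t)=N^{-1}I(P^N_t\|\pi^{\otimes N})$. We allow $N=\infty$, with
$\mu^\infty_t=\mu_t$, $h_\infty(t)=\KL(\mu_t\|\pi)$ and
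$i_\infty(t)=I(\mu_t\|\pi)$.

We take $0<\eps\le e^{-2}$, so that $\ell\ge2$. Positive constants $c,C$ may
depend on $d,V,\Psi$ and on $a_0,K_0$ below. Unless stated otherwise, they do
not depend on $\eps,N,t,\delta,\omega$ or $R$. When $R\ge2$, we absorb
multiplicative constants into $R^C$.

\section{Assumptions and preliminary estimates}\label{sec:ass}

The following two assumptions are in force throughout.

\begin{assumption}[Target and initial law]\label{ass:target}
The potential $V$ is $C^3$, has bounded Hessian, and satisfies
$x\cdot\nabla V(x)\ge m|x|^2-b$ for some $m>0$ and $b\ge0$. The target
satisfies $I(\cdot\|\pi)\ge2\alpha\KL(\cdot\|\pi)$ with $\alpha>0$. The
particles start i.i.d.\ with law $\mu_0$, where
$\KL(\mu_0\|\pi)+\int e^{a_0|x|^2}d\mu_0\le K_0$ for some $a_0>0$.
\end{assumption}

\begin{assumption}[Kernel]\label{ass:kernel}
We have $k(x,y)=\Psi(x-y)$, where $\Psi\in C_b^4$ is even, $\widehat\Psi>0$,
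and
\[
 0\le\Psi(z)\le Ce^{-c|z|},\qquad|\nabla\Psi(z)|\le C(1+|z|)\Psi(z).
\]
\end{assumption}

\begin{remark}[Scope]
Assumption~\ref{ass:target} consists of the target and tail conditions of
\cite{BK26}. It implies $c|x|^2-C\le V\le C\langle x\rangle^2$.
Assumption~\ref{ass:kernel} holds for the Gaussian kernel
$\Psi(z)=e^{-|z|^2/2\sigma^2}$. It also holds for the Mat\'ern kernel of order
$s>d/2+2$, defined by $\widehat\Psi(\zeta)=c(1+|\zeta|^2)^{-s}$. Indeed, with
$\nu=s-d/2$, that kernel is proportional to $|z|^\nu K_\nu(|z|)$, and
$|\nabla\Psi|/\Psi=K_{\nu-1}/K_\nu\le1$.
\end{remark}

We use the following results from
\cite[Propositions~3.7 and 4.1, Theorem~4.5, Lemma~B.2]{BK26}. That paper also
assumes a smooth positive initial density. The proofs of these statements,
through its Lemma~A.1, need only finite initial entropy and second moment.

\begin{proposition}[Banerjee--Kim]\label{prop:BK}
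The particle system and the nonlinear diffusion are well posed. Moreover
$\|\xi_\pi(x)\|_{\cH}\le C\langle x\rangle$ and $v_\pi=0$. There is
$C^\star=C^\star(V,\Psi)\ge0$ such that \eqref{eq:baseline} holds and, for
$1\le N\le\infty$ and $0\le t_0\le t$,
\begin{equation}\label{eq:diss}
 h_N(t)+\int_{t_0}^t\bigl\{\E\,\KSD^2(\mu_u^N\|\pi)+\eps\,i_N(u)\bigr\}\,du
 \le h_N(t_0)+\frac{C^\star(t-t_0)}N .
\end{equation}
\end{proposition}

We also need some classical facts; see \cite{BGL14}. The LSI implies the
Poincar\'e inequality with constant $\alpha$. Together with the entropy
variational inequality and the integrated Bochner formula, it gives
\begin{equation}\label{eq:basic}
 \|\,|x|g\|\le C\|g\|_{H^1(\pi)},\qquad
 \|u\|+\|\nabla u\|+\|\nabla^2u\|\le C\|Lu\|\quad\text{if }\pi(u)=0 .
\end{equation}
In particular, $H^1(\pi)$ embeds compactly in $L^2(\pi)$. Wang's Harnack
inequality \cite{Wang97} states that $|Q_1g(x)|^p\le Q_1|g|^p(y)\,e^{C|x-y|^2}$
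for $p\ge2$. Integrating over $y\in B_1$ yields
\begin{equation}\label{eq:harnack}
 |Q_1g(x)|\le Ce^{C|x|^2/p}\|g\|_{L^p(\pi)},\qquad p\ge2 .
\end{equation}
Finally, suppose $G$ is square integrable in time with values in $L^2(\pi)$.
Then $\partial_tg=\eps Lg-\cT G$ has a unique variational solution from each
$g_0\in L^2(\pi)$, and
\begin{equation}\label{eq:energy}
 \frac12\frac d{dt}\|g\|^2=-\eps\|\nabla g\|^2+\int G\cdot\nabla g\,d\pi
 \le\frac{\|G\|^2}{4\eps}.
\end{equation}
The field $v_t$ is bounded. Hence, from any time at which $r_t\in L^2(\pi)$,
the density $r$ is the unique variational solution of the linear equation
\eqref{eq:mf}.

The next lemma limits the mass that the Stein drift can push into the tails.

\begin{lemma}[Tail bounds]\label{lem:tails}
There is $a>0$ such that, for all $\eps$, $1\le N\le\infty$ and $t_0\le t$,
\begin{equation}\label{eq:tails}
 \int_{t_0}^t\E\int e^{a|x|}d\mu_u^N\,du\le C(\eps^{-1}+t-t_0),\qquad
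 \sup_{t\ge0}\int e^{a|x|^2}d\mu_t\le e^{C\ell^2}.
\end{equation}
\end{lemma}

\begin{proof}
We first show that, for some $c_1>0$,
\begin{equation}\label{eq:radial}
 x\cdot B(x,y)\le Ce^{-c_1|x|}-\tfrac m4\langle x\rangle^2\Psi(x-y).
\end{equation}
Put $z=x-y$, so that $B=-\Psi(z)\nabla V(y)-\nabla\Psi(z)$. Fix a small
$\gamma>0$. If $|z|\le\gamma|x|$, then
\[
 x\cdot\nabla V(y)\ge(m-C\gamma)|x|^2-b,\qquad
 |x||\nabla\Psi(z)|\le C(|x|+\gamma|x|^2)\Psi(z).
\]
Hence $x\cdot B\le(C-\frac m2|x|^2)\Psi(z)$, which gives \eqref{eq:radial}. If
$|z|>\gamma|x|$, then
$|x\cdot B|+\langle x\rangle^2\Psi(z)\le C\langle z\rangle^2\Psi(z)\le Ce^{-c_1|x|}$.

Let $U=e^{4a\langle x\rangle}$ with $4a\le c_1$. Then $LU\le C-U$, and
\eqref{eq:radial} gives $\nabla U(x)\cdot B(x,y)\le C-cU(x)\Psi(x-y)$.
Partition $\R^d$ into congruent cubes $D$ with centers $x_D$, small enough that
$\Psi(x-y)\ge c$ for $x,y\in D$. For any probability measure $\rho$,
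Cauchy--Schwarz gives
\[
 \iint U(x)\Psi(x-y)\,d\rho\,d\rho\ge c\sum_De^{4a|x_D|}\rho(D)^2
 \ge c\,\frac{\bigl(\sum_De^{a|x_D|}\rho(D)\bigr)^2}{\sum_De^{-2a|x_D|}}
 \ge c\int e^{a|x|}d\rho .
\]
The drift of $\int U\,d\mu^N_t$ is therefore at most
$C-\eps\int U\,d\mu_t^N-c\int e^{a|x|}d\mu^N_t$. It\^o's formula, localization
and Fatou's lemma give first $\E\int U\,d\mu_t^N\le C/\eps$, and then the first
bound in \eqref{eq:tails}.

Now take $U=e^{a|x|^2}$ with $a\le\min\{a_0,m/4\}$. By \eqref{eq:radial},
\[
 v_t\cdot\nabla U+\eps LU\le\bigl(Ce^{-c_1|x|}+C\eps-am\eps|x|^2\bigr)U .
\]
This is at most $-\eps U$ when $|x|\ge C\ell$, and so it is at most
$e^{C\ell^2}-\eps U$ everywhere. The second bound follows in the same way.
\end{proof}

\section{Kernel HSI inequalities}\label{sec:hsi}

\subsection{The one-particle inequality}

We begin by approximating solutions of Stein's equation in the RKHS. We need
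the error both in $L^\infty$ and in $L^2(\pi)$.

\begin{lemma}[Approximate Stein solutions]\label{lem:approx}
Let $R\ge2$, $R^3\le\omega\le e^R$, and let $F$ be measurable with $|F|\le1$.
There is a continuous, compactly supported field $w\in H^1(dx)$ with
$\cT w=F-\pi(F)$ on $B_R$ and $|\cT w|\le R^C$. There is also $\phi\in\cH$ with
\begin{equation}\label{eq:approx}
 \|\phi\|_{\cH}\le\frac{R^C}{\omega\sqrt{\fm(\omega)}},\qquad
 \|w-\phi\|_\infty\le\frac{R^C}\omega,\qquad
 \|w-\phi\|\le\frac{R^C}\omega\bigl(\|F\|+e^{-R}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Take $w$ from Lemma~\ref{lem:stein}. Let $\eta=R/\omega$, let $Z$ be a standard
Gaussian vector, and set $w_\eta(x)=\E\,w(x+\eta Z)$. Obtain $\phi$ from
$w_\eta$ by deleting the frequencies $|\zeta|>\omega$. The first bound follows
from \eqref{eq:profile} and $\|w\|_{H^1(dx)}\le R^C$. Since $\omega\le e^R$,
\[
 \|\phi-w_\eta\|_\infty
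 \le C\|w\|_{L^1(dx)}\int_{|\zeta|>\omega}e^{-\eta^2|\zeta|^2/2}d\zeta
 \le R^C\omega^de^{-R^2/4}\le\frac{R^Ce^{-R}}\omega .
\]
The log-Lipschitz bound on $w$ gives
$\|w-w_\eta\|_\infty\le R^C\eta\log(2+1/\eta)\le R^C/\omega$. This proves the
second bound.

For the third, split the expectation defining $w-w_\eta$ at $|Z|=R$. The part
$|Z|>R$ is at most $R^Ce^{-R^2/4}$. If $|Z|\le R$, then $|\eta Z|\le1/R$. On the
support of $w$, which lies in $B_{2R}$, a translation of this size changes
$\pi$ by a bounded factor. By the fundamental theorem of calculus, this part
has $L^2(\pi)$ norm at most $C\eta R\|\nabla w\|\le CR^2\|F\|/\omega$.
\end{proof}

\begin{theorem}[Kernel HSI inequality]\label{thm:hsi}
Let $a$ be as in Lemma~\ref{lem:tails}. There is $C_0$ such that, for every
probability measure $\rho$ with a first moment, every $R\ge2$ and every
$1\le\omega\le e^R$,
\begin{equation}\label{eq:hsi}
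 \KL(\rho\|\pi)\le R^{C_0}\left\{\frac{I(\rho\|\pi)}{\omega^2}
 +\frac{\KSD(\rho\|\pi)}{\omega\sqrt{\fm(\omega)}}\right\}
 +e^{-R}\int e^{a|x|}d\rho .
\end{equation}
\end{theorem}

\begin{proof}
We may assume that the right side is finite. Write $\rho=r\pi$ and
$I=I(\rho\|\pi)$, and let $J$ be the expression in braces. It suffices to prove
\begin{equation}\label{eq:hsi0}
 \KL(\rho\|\pi)\le R^CJ+R^Ce^{-cR}\int e^{a|x|}d\rho ,
\end{equation}
and then to replace $R$ by a large constant multiple. If $\omega<R^3$, then
\eqref{eq:hsi0} follows from the LSI. So assume $\omega\ge R^3$.

\emph{Step 1: triangular discrimination.} Choose $F=(r-1)/(r+1)$. This choice
gives
\[
 \mathcal D:=\int\frac{(r-1)^2}{r+1}\,d\pi=\int F\,d(\rho-\pi)=\int F^2\,d(\rho+\pi).
\]
In particular, $\|F\|^2\le\mathcal D\le2$ and $\rho(r>3)\le4\mathcal D$. Let
$w,\phi$ be given by Lemma~\ref{lem:approx}. Splitting at $r=3$, we get
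\[
 \int|w-\phi|^2d\rho\le3\|w-\phi\|^2+4\mathcal D\|w-\phi\|_\infty^2
 \le\frac{R^C}{\omega^2}(\mathcal D+e^{-2R}).
\]
The field $w-\phi$ and its divergence are bounded, so integration by parts
gives $\int\cT(w-\phi)\,d\rho=-\int(w-\phi)\cdot\nabla r\,d\pi$. By
\eqref{eq:witness} and Cauchy--Schwarz,
\begin{align*}
 \mathcal D&\le\int\cT w\,d\rho+R^C\rho(B_R^c)\\
 &\le\|\phi\|_{\cH}\KSD(\rho\|\pi)
 +\frac{R^C}\omega\sqrt{I\,(\mathcal D+e^{-2R})}+R^C\rho(B_R^c).
\end{align*}
Young's inequality absorbs $\mathcal D$ into the left side and leaves
\begin{equation}\label{eq:D}
 \mathcal D\le R^C\{J+\rho(B_R^c)\}+e^{-2R}.
\end{equation}

\emph{Step 2: entropy.} Let $G=\sqrt r-\pi(\sqrt r)$. Then $G^2\le r+1$ and
$\|G\|^2\le\|\sqrt r-1\|^2\le\mathcal D$. Rothaus' lemma
\cite[Lemma~5.1.4]{BGL14} states that
\[
 \KL(\rho\|\pi)\le\Ent_\pi(G^2)+2\|G\|^2,\qquad
 \Ent_\pi(G^2):=\int G^2\log\frac{G^2}{\|G\|^2}\,d\pi .
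\]
The Euclidean log-Sobolev inequality at scale $1/\omega$ reads
\[
 \int g^2\log\frac{g^2}{\int g^2dx}\,dx
 \le\omega^{-2}\int|\nabla g|^2dx+(d\log\omega+C)\int g^2dx .
\]
Apply it to $g=G\sqrt\pi$ and use $V+|\nabla V|^2\le C\langle x\rangle^2$. This
gives
\[
 \Ent_\pi(G^2)\le\frac I{\omega^2}+C\int(\log\omega+\langle x\rangle^2)G^2d\pi .
\]
Since $\log\omega\le R$, we conclude that
\[
 \KL(\rho\|\pi)\le\frac I{\omega^2}+CR^2\mathcal D+C\int_{B_R^c}|x|^2\,d(\rho+\pi).
\]
Inserting \eqref{eq:D} and applying Markov's inequality to the tails proves
\eqref{eq:hsi0}.
\end{proof}

\begin{remark}[The Mat\'ern case]\label{rem:static}
For the Mat\'ern kernel, $\fm(\omega)\asymp\omega^{-2s}$. Among laws with a
bounded exponential moment, optimizing in $\omega$ gives
$\KL^{s+1}\lesssim\KSD^2\,I^{s-1}$, up to powers of $\log(2+(1+I)/\KL)$. Both
sides can be comparable. Let $\pi$ be Gaussian, let $\chi$ be a bump function of
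radius $1/|z|$ centered at a far point $z$, and let $\omega\ge C|z|$. Take
$r=1+\frac12\chi\sin(\omega x_1+\theta)$, with $\theta$ chosen to normalize
$r$. Up to powers of $|z|$, we have $\KL\asymp\pi(z)$,
$I\lesssim\omega^2\pi(z)$ and, by \eqref{eq:S},
$\KSD\lesssim\omega^{1-s}\pi(z)$.
\end{remark}

\subsection{The finite-particle inequality}

\begin{theorem}[Finite-particle coercivity]\label{thm:hsiN}
Let $(X_1,\dots,X_N)$ have an exchangeable law $P$ with
$\E e^{a|X_1|}<\infty$. Let $\mu^N$ be its empirical measure and set
$\kappa=\E\|\xi_\pi(X_1)\|_{\cH}^2$. For $R\ge2$ and $1\le\omega\le e^R$,
\begin{equation}\label{eq:hsiN}
 \frac{\KL(P\|\pi^{\otimes N})}N\le R^{C_0}\left\{
 \frac{I(P\|\pi^{\otimes N})}{N\omega^2}
 +\frac{\E\,\KSD(\mu^N\|\pi)+2\sqrt{\kappa/N}}{\omega\sqrt{\fm(\omega)}}\right\}
 +e^{-R}\,\E e^{a|X_1|}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $P=r\pi^{\otimes N}$ has finite Fisher information. Let
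$\nu_j$ be the conditional law of $X_j$ given $X_1,\dots,X_{j-1}$. The chain
rule gives $\KL(P\|\pi^{\otimes N})=\sum_j\E\,\KL(\nu_j\|\pi)$.

The score $\nabla\log(d\nu_j/d\pi)(X_j)$ is the conditional expectation of
$\nabla_j\log r$ given $X_1,\dots,X_j$. By Jensen's inequality,
$\sum_j\E\,I(\nu_j\|\pi)\le I(P\|\pi^{\otimes N})$.

For the Stein term, put $n=N-j+1$ and $Y_j=n^{-1}\sum_{l\ge j}\xi_\pi(X_l)$. By
exchangeability, $v_{\nu_j}=\E[Y_j\mid X_1,\dots,X_{j-1}]$. Given $\mu^N$, the
variable $Y_j$ is the mean of a sample of size $n$ drawn without replacement
from a population with mean $v_{\mu^N}$. Hence
$\E\|Y_j-v_{\mu^N}\|_{\cH}^2\le\kappa/n$, and
\[
 \E\,\KSD(\nu_j\|\pi)\le\E\,\KSD(\mu^N\|\pi)+\sqrt{\kappa/n}.
\]
Apply \eqref{eq:hsi} to each $\nu_j$, take expectations, and average over $j$
using $\sum_{n\le N}n^{-1/2}\le2\sqrt N$.
\end{proof}

\section{Accelerated convergence to the target}\label{sec:main}

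\begin{theorem}[Accelerated last-iterate convergence]\label{thm:main}
There is $C_1$ with the following property. Let $0<\delta\le\frac12$ and
$\omega\ge1$, and put $\Lambda=C_1\log^{C_1}(e\omega/\delta)$. If
\begin{equation}\label{eq:conditions}
 \fm(\omega)\ge\frac{\Lambda\eps}\delta
 \qquad\text{and}\qquad
 \frac\Lambda{\eps\omega^2\delta}\le N\le\infty,
\end{equation}
then
\[
 h_N(t)\le\delta\qquad\text{for every }t\ge\frac\Lambda{\eps\omega^2}.
\]
\end{theorem}

\begin{proof}
Let $R\ge\max\{2,\log\omega\}$, $A=R^{C_0}$ and $\tau=4A/(\eps\omega^2)$.
Suppose for now that $\tau\le N$. Fix $t\ge\tau$, denote time averages over
$[t-\tau,t]$ by a bar, and put
\[
 H=h_N(t-\tau)+(1+C^\star)\tau/N .
\]
By \eqref{eq:diss}, we have $h_N\le H$ on this interval, and
\[
 \overline{i_N}\le\frac H{\eps\tau},\qquad
 \overline{\E\,\KSD(\mu^N\|\pi)}\le\sqrt{\frac H\tau},\qquad
 h_N(t)\le\overline{h_N}+\frac{C^\star\tau}N .
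\]
The one-particle marginal has entropy at most $h_N$. The entropy variational
inequality therefore gives $\kappa\le C(1+H)$ on the interval. Since
$1/N\le H/\tau$ and $\tau\le N$, it follows that $\kappa/N\le CH/\tau$. By
Lemma~\ref{lem:tails}, the time average of the exponential moment is at most
$C(1+1/(\eps\tau))\le C\omega^2$.

Now average \eqref{eq:hsiN} over the interval, or \eqref{eq:hsi} if $N=\infty$.
By the choice of $\tau$ and Young's inequality,
\[
 \overline{h_N}\le\frac H4+\frac{CA}{\omega\sqrt{\fm(\omega)}}\sqrt{\frac H\tau}+C\omega^2e^{-R}
 \le\frac H2+\frac{CA\eps}{\fm(\omega)}+C\omega^2e^{-R}.
\]
Consequently,
\[
 h_N(t)\le\frac12h_N(t-\tau)
 +C\left\{\frac\tau N+\frac{A\eps}{\fm(\omega)}+\omega^2e^{-R}\right\}.
\]
On $[0,\tau]$ we have $h_N\le K_0+C^\star\tau/N$. Iteration gives, for all
$t\ge0$,
\begin{equation}\label{eq:master}
 h_N(t)\le2^{1-t/\tau}K_0
 +C\left\{\frac\tau N+\frac{A\eps}{\fm(\omega)}+\omega^2e^{-R}\right\}.
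\end{equation}
Choose $R=2\log(e\omega/\delta)+C$ so that the last term is at most $\delta/4$.
If $C_1$ is large, then $\Lambda$ exceeds any prescribed multiple of
$A\log(e/\delta)$. Then \eqref{eq:conditions} implies $\tau\le N$, and each of
the other three terms in \eqref{eq:master} is at most $\delta/4$ for
$t\ge\Lambda/(\eps\omega^2)$.
\end{proof}

\begin{remark}[Marginals and empirical measures]
By \cite[Lemma~6.6 and the proof of Proposition~4.10]{BK26}, the bound
$h_N(t)\le\delta$ has two consequences. The $j$-particle marginal has relative
entropy at most $2j\delta$ with respect to $\pi^{\otimes j}$. Also,
$\E W_2^2(\mu_t^N,\pi)$ is at most $4\delta/\alpha$ plus twice its value for
$N$ independent samples from $\pi$.
\end{remark}

\section{Concrete applications: Mat\'ern and Gaussian kernels}\label{sec:apps}

\subsection{Upper bounds}

\begin{corollary}[Polynomial acceleration for Mat\'ern kernels]\label{cor:matern}
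Let $k$ be the Mat\'ern kernel of order $s$, let $\eps\le\delta\le\frac12$, and
set
\[
 T=C\ell^C\,\eps^{-(1-1/s)}\delta^{-1/s}.
\]
Then $h_N(t)\le\delta$ whenever $t\ge T$ and $N\ge T/\delta$.
\end{corollary}

\begin{proof}
We have $\fm(\omega)\ge c_0\omega^{-2s}$ with $c_0\le1$. For
$1\le\omega\le1/\eps$ we also have $\Lambda\le\Lambda_*:=C\ell^C$. Put
$\omega=(c_0\delta/(\eps\Lambda_*))^{1/2s}$. Then
$\Lambda_*/(\eps\omega^2)$ has the form of $T$. If $\omega\ge1$, apply
Theorem~\ref{thm:main}. If $\omega<1$, then $T\ge\Lambda_*/\eps$ and
\eqref{eq:baseline} suffices.
\end{proof}

The noise injected by time $T$ has variance $2\eps T=C\ell^C(\eps/\delta)^{1/s}$
per coordinate. The corollary also covers noise levels at which
\eqref{eq:baseline} gives no convergence. If $\eps=N^{-p}$ with
$1\le p<s/(s-1)$, the entropy per particle falls to
$N^{-(s-p(s-1))/(s+1)}$, up to logarithms, and stays below that level.

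\begin{corollary}[Logarithmic acceleration for the Gaussian kernel]\label{cor:rbf}
Let $k$ be a Gaussian kernel of any bandwidth $\sigma$. Let $\eps$ be small, let
$\sqrt\eps\le\delta\le\frac12$, and set $T=C\log^C(\ell/\delta)/(\eps\ell)$.
Then $h_N(t)\le\delta$ whenever $t\ge T$ and $N\ge T/\delta$.
\end{corollary}

\begin{proof}
Take $\omega^2=\ell/(2\sigma^2)$. Then
$\fm(\omega)\ge c\omega^{-2}e^{-\sigma^2\omega^2/2}\ge c\eps^{1/4}/\ell$, while
$\Lambda\eps/\delta\le C\ell^C\sqrt\eps$. Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Matching lower bounds}

Linearization does not give a lower bound at fixed accuracy. An oscillation of
order-one amplitude could generate a smooth velocity which, over a long time,
stirs the oscillation away. We show that this does not happen.

\begin{theorem}[Lower bounds for the nonlinear flow]\label{thm:lower}
Let $\pi=\mathcal N(0,I_d)$. There are $\delta_0,c>0$ such that, for all small
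$\eps$:
\begin{enumerate}
\item[(i)] $T_\eps(\delta_0)\ge c/(\eps\ell)$ for the Gaussian kernel;
\item[(ii)] $T_\eps(\delta_0)\ge c\,\eps^{-(1-1/s)}$ for the Mat\'ern kernel of order $s$.
\end{enumerate}
\end{theorem}

These bounds also apply to large particle systems. Indeed, finite-time
propagation of chaos \cite[Corollary~7.2]{BK26} and lower semicontinuity give
$\liminf_Nh_N(t)\ge\KL(\mu_t\|\pi)$. Both parts of the theorem use the
following estimate, whose constant does not grow with time.

\begin{lemma}[Response to forcing in the RKHS]\label{lem:response}
If $\partial_tg=\eps Lg-\cT(Sg+E)$ and $g_0=0$, then
$\int_0^t\|Sg_u\|_{\cH}^2du\le\int_0^t\|E_u\|_{\cH}^2du$.
\end{lemma}

\begin{proof}
By \eqref{eq:energy} and \eqref{eq:S},
$0\le\frac12\|g_t\|^2\le-\int_0^t\langle Sg+E,Sg\rangle_{\cH}\,du$. Apply
Cauchy--Schwarz.
\end{proof}

In both proofs we write $f=r-1$. Thus $v=Sf$ and
$\partial_tf=\eps Lf-\cT(v(1+f))$. We take
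\[
 f_0=\beta\chi(x)\sin(\omega x_1),\qquad T=\frac1{\eps\omega^2},
\]
where $\omega$ is large and $\chi\not\equiv0$ is a fixed smooth even function
with $|\chi|\le1$ and bounded gradient. For $0<\beta\le\frac12$ the initial law
is admissible, since $f_0$ is odd. The spectral theorem and Jensen's inequality
give
\[
 \int f_0\,Q_{\eps t}f_0\,d\pi\ge\|f_0\|^2
 \exp\bigl(-\eps t\|\nabla f_0\|^2/\|f_0\|^2\bigr)\ge c\beta^2,\qquad t\le T .
\]
Therefore
\begin{equation}\label{eq:persist}
 \|Q_{\eps t}f_0\|_{L^1(\pi)}\ge c_2\beta,\qquad t\le T,
\end{equation}
with $c_2>0$. By Pinsker's inequality, it suffices to prove
$\|f_T-Q_{\eps T}f_0\|\le c_2\beta/2$ for a fixed $\beta$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Take $\chi=1$, $\beta=\frac12$ and $\omega^2=K\ell$ with $K$ large. Put
$\Theta(t)^2=\eps^{-1}\int_0^t\|v_u\|_{\cH}^2du$. As long as $\Theta$ is below a
small constant, \eqref{eq:energy} gives
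\begin{equation}\label{eq:close}
 \|f_t-Q_{\eps t}f_0\|\le C\Theta(t).
\end{equation}
Split $f=g+\tilde g$, where $\partial_tg=\eps Lg-\cT v$ and $g_0=0$. Then
$\partial_t\tilde g=\eps L\tilde g-\cT(vf)$ and $\tilde g_0=f_0$. By
\eqref{eq:close} and \eqref{eq:energy}, replacing $f_u$ by $Q_{\eps u}f_0$ in
this forcing changes $\tilde g_t$ by $O(\Theta^2)$ in $L^2(\pi)$. So, for
$\|\phi\|_{\cH}=1$, Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
 \langle S\tilde g_t,\phi\rangle_{\cH}=\int(Q_{\eps t}f_0)\,\cT\phi\,d\pi
 +\int_0^t\!\!\int(Q_{\eps u}f_0)\,v_u\cdot\nabla Q_{\eps(t-u)}\cT\phi\,d\pi\,du
 +O(\Theta^2).
\end{equation}

By Mehler's formula, $Q_{\eps u}f_0$ is a sine wave with amplitude at most $1$
and frequency at least $\omega/e$. By Cauchy--Schwarz in Fourier space, each
$\psi\in\cH$ is entire and satisfies
$|\psi(x+iy)|\le\|\psi\|_{\cH}e^{|y|^2/\sigma^2}$. Cauchy's estimates and
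Mehler's formula then show that the two functions multiplying the sine waves in
\eqref{eq:duhamel} are entire. They are bounded by
$C\langle x\rangle e^{C|y|^2}$ and by
$C\|v_u\|_{\cH}\langle x\rangle e^{C|y|^2}$, respectively. Shifting the $x_1$
contour by $\pm ic\omega$ gains a factor $e^{-c\omega^2}$, which is at most
$\eps^3$ for large $K$. Also $\int_0^t\|v_u\|_{\cH}du\le\sqrt{\eps T}\,\Theta\le1$.
Hence $\|S\tilde g_t\|_{\cH}\le C(\eps^3+\Theta(t)^2)$.

Apply Lemma~\ref{lem:response} with $E=S\tilde g$, and use $T\le1/\eps$. This
gives
\[
 \Theta^2\le C\eps^{-2}(\eps^6+\Theta^4).
\]
The function $\Theta$ is continuous and $\Theta(0)=0$. For small $\eps$ it
follows that $\Theta^2\le2C\eps^4$ on $[0,T]$, and \eqref{eq:close} completes
the proof.
\end{proof}

The preceding argument loses powers of $\eps$. To obtain the exact exponent for
Mat\'ern kernels, we use a norm adapted to the harmonics of the oscillation, as
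in nonlinear geometric optics.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Here $\cH=H^s(dx)$ with an equivalent norm. Choose a Schwartz function $\chi$
with $\widehat\chi$ supported in $B_1$, and set $\omega=(\theta\eps)^{-1/2s}$.
The small constants $\beta,\theta$ are fixed at the end, and $C$ does not
depend on them. Note that $T=\theta^{1/s}\eps^{-(1-1/s)}$.

\emph{Step 1: the norm.} Define
\[
 p(\zeta)=\min_{n\in\mathbb Z}\bigl(|n|+|\zeta-n\omega e_1|\bigr),\qquad
 \|g\|_X=\|(1+p)^s\widehat g\|_{L^2(d\zeta)},\qquad
 \|g\|_Y=\|g\|_X+\omega^{-1}\|xg\|_X .
\]
The function $p$ is subadditive and $1$-Lipschitz. It satisfies
$|\zeta|/\omega\le p(\zeta)\le|\zeta|$, with $p(\zeta)=|\zeta|$ on
$B_{\omega/2}$. Since $2s>d+1$, we have $\int(1+p)^{-2s}d\zeta\le C$. So,
uniformly in $\omega$, $X$ is an algebra and $H^s\subset X\subset L^\infty$.
The $X$ and $H^s$ norms are equivalent on functions with Fourier support in
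$B_{\omega/2}$. Also $\|f_0\|_X\le C\beta$.

\emph{Step 2: linear estimates.} If $\partial_tg=\eps Lg-\cT G$, then for
$t\le T$,
\begin{equation}\label{eq:Xest}
 \|g_t\|_X^2\le C\|g_0\|_X^2+\frac C\eps\int_0^t\|G_u\|_Y^2du .
\end{equation}
Indeed, $\widehat{Lg}=-|\zeta|^2\widehat g+\nabla\cdot(\zeta\widehat g)$ and
$|\zeta\cdot\nabla p|\le\omega p$. The term $\nabla\cdot G$ is absorbed by the
dissipation, and $x\cdot G$ is handled by Young's inequality. Thus
$\frac d{dt}\|g\|_X^2\le C\eps\omega^2\|g\|_X^2+C\eps^{-1}\|G\|_Y^2$, which
gives \eqref{eq:Xest}.

Let $P$ be a smooth Fourier cutoff at scale $\omega$, equal to $1$ on
$B_{\omega/4}$ and supported in $B_{\omega/2}$. It is bounded on $X$ and $Y$.
We have $Sg=-\Psi*(\nabla(\pi g)+x\pi g)$, and every $x^\gamma\pi$ lies in
$H^s$. The decay of $\widehat\Psi$ and its derivatives therefore gives
\begin{equation}\label{eq:Sest}
 \|x^\gamma Sg\|_X\le C_\gamma\|g\|_X,\qquad
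 \|(1-P)Sg\|_{H^s}\le C\omega^{1-2s}\|g\|_{H^s}.
\end{equation}
It also gives
\begin{equation}\label{eq:Shigh}
 \|Sg\|_X\le C\omega^{1-2s}\|g\|_X\qquad\text{if }\widehat g=0\text{ on }B_{\omega/8}.
\end{equation}
To see this, split $\pi$ and $x\pi$ into a part with Fourier support in
$B_{\omega/16}$ and a remainder of $H^s$ norm $O(\omega^{-2s})$.

Next fix an integer $j\ge2s$. On each unit cube in Fourier space, we have the
interpolation inequality
$\|\nabla F\|_{L^2}\le C\omega\|F\|_{L^2}+C\omega^{1-j}\|\nabla^jF\|_{L^2}$.
The weight $(1+p)^s$ varies by a bounded factor on such a cube. Taking
$F=\widehat v$ and using \eqref{eq:Sest}, we obtain
\begin{equation}\label{eq:YX}
 \|v\|_Y\le C\|v\|_X+C\omega^{1-2s}\|f\|_X .
\end{equation}

\emph{Step 3: frequency splitting.} The fields $v_t$ and $xv_t$ are bounded in
$H^s$, because $\mu_t$ has bounded second moments. Hence
$\Theta(t)^2:=\eps^{-1}\int_0^t\|v_u\|_Y^2du$ is finite and continuous.
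Iterating \eqref{eq:Xest} on short intervals solves the linear equation for $f$
in $C([0,T];X)$. By uniqueness, this solution is $f$.

Write $G=v(1+f)$ and $f=g+\tilde g$, where
\[
 \partial_tg=\eps Lg-\cT PG,\quad g_0=0,\qquad
 \partial_t\tilde g=\eps L\tilde g-\cT(1-P)G,\quad\tilde g_0=f_0 .
\]
The operator $\cT$ does not enlarge Fourier supports, and $Q_\tau$ dilates them
by $e^{-\tau}$. So $\widehat g$ is supported in $B_{\omega/2}$, and the
transform of $\tilde g$ vanishes on $B_{\omega/8}$. Let
$y(t)=\sup_{u\le t}(\|g_u\|_X+\|\tilde g_u\|_X)$. By \eqref{eq:Xest},
$y\le C\beta+C\Theta(1+y)$. Hence $y\le C(\beta+\Theta)$ while $\Theta$ is
below a small constant.

We can write $PG=Sg+E$, with
\[
 E=P(vf)+PS\tilde g-(1-P)Sg .
\]
By Step~1, \eqref{eq:Sest} and \eqref{eq:Shigh},
$\|E\|_{H^s}\le Cy(\|v\|_X+\omega^{1-2s})$. Bound $Sg$ by
Lemma~\ref{lem:response} and $S\tilde g$ by \eqref{eq:Shigh}, and then apply
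\eqref{eq:YX}. Since $\omega^{1-2s}\sqrt{T/\eps}=\theta$, we arrive at
\[
 \Theta\le C(\beta+\Theta)(\theta+\Theta).
\]

\emph{Step 4: conclusion.} Take $\beta,\theta<1/(4C)$ small. As long as
$\Theta\le\min\{\beta,\theta\}$, the last inequality gives
$\Theta\le4C\beta\theta<\min\{\beta,\theta\}$. By continuity this holds on
$[0,T]$. Then \eqref{eq:Xest} gives
$\|f_T-Q_{\eps T}f_0\|_\infty\le C\beta\theta$. For small $\theta$ this is at
most $c_2\beta/2$, as required.
\end{proof}

\section{The exact long-time rate}\label{sec:late}

\subsection{The Stein--Langevin spectral gap}

The linearization of \eqref{eq:mf} at $\pi$ is self-adjoint in $L^2(\pi)$. Its
quadratic form and spectral gap are
\[
 \cE(f)=\eps\|\nabla f\|^2+\|Sf\|_{\cH}^2,\qquad
 \lambda_\eps=\min\{\cE(f):\pi(f)=0,\ \|f\|=1\}.
\]
The minimum is attained, by compactness. The second term is the Hessian of
relative entropy in the Stein geometry \cite{DNS23}.

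\begin{assumption}[Bandwidth and large-scale convexity]\label{ass:gap}
There are $\sigma>0$ and $0\le\varrho<4/\sigma^2$ such that
$\widehat\Psi(\zeta)\ge ce^{-\sigma^2|\zeta|^2/2}$ and
\[
 V(y)\ge V(x)+\nabla V(x)\cdot(y-x)-\tfrac\varrho2|y-x|^2-C\qquad\text{for all }x,y.
\]
\end{assumption}

This is automatic for Mat\'ern kernels, since $\sigma$ can be taken arbitrarily
small. For the Gaussian kernel, it holds at every bandwidth when $V$ is a convex
function plus a smooth Lipschitz one. That includes both classes of examples in
\cite[Section~8]{BK26}. For general $V$ it holds at small bandwidth.

\begin{theorem}[Order of the gap]\label{thm:gap}
We have $\lambda_\eps\le C\eps\ell$. Under Assumption~\ref{ass:gap}, we also
have $\lambda_\eps\ge c\eps\ell$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} By \eqref{eq:S},
$\|Sf\|_{\cH}\le\sqrt{\Psi(0)}\int|\nabla f|\,d\pi$. Cauchy--Schwarz gives
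\begin{equation}\label{eq:bottleneck}
 \lambda_\eps\le\bigl\{\eps+\Psi(0)\,\pi(\nabla f\ne0)\bigr\}
 \frac{\|\nabla f\|^2}{\Var_\pi(f)} .
\end{equation}
Take $R=C\sqrt\ell$ with $\pi(B_R^c)\le\eps$. Let $f=\chi e^{V/2}$, where
$\chi$ is a fixed bump function translated to a unit ball inside
$B_{R+2}\setminus B_R$. Then $\|\nabla f\|^2\le CR^2\|f\|^2$ and
$\Var_\pi(f)\ge(1-\eps)\|f\|^2$, which proves the bound.

\emph{Lower bound.} Let $f$ be a minimizer and put $w=\nabla(-L)^{-1}f$, so
that $\int w\cdot\nabla f\,d\pi=1$. We claim that for each $R\ge1$ there is
$\phi\in\cH$ with
\begin{equation}\label{eq:jackson}
 \|w-\phi\|\le C/R,\qquad\|\phi\|_{\cH}\le e^{CR^2}.
\end{equation}
Given this claim, \eqref{eq:S} yields
\[
 1\le\frac CR\|\nabla f\|+e^{CR^2}\|Sf\|_{\cH}
 \le\frac CR\sqrt{\lambda_\eps/\eps}+e^{CR^2}\sqrt{C\eps\ell}.
\]
Take $R^2=c\ell$ with $c$ small. For small $\eps$ the last term is at most
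$\frac12$, and so $\lambda_\eps\ge c\eps\ell$. For the remaining values of
$\eps$, use $\lambda_\eps\ge\alpha\eps$.

To prove \eqref{eq:jackson}, put $W=w\sqrt\pi$. By \eqref{eq:basic},
$\|W\|_{H^1(dx)}+\||x|W\|_{L^2(dx)}\le C$. Fix $\varrho/4<\gamma<1/\sigma^2$.
For $j\in\mathbb Z^d$ define
\[
 G_j(x)=\exp\bigl\{\tfrac12V(j)+\tfrac12\nabla V(j)\cdot(x-j)-\gamma|x-j|^2\bigr\},
 \qquad M_j=G_j\sqrt\pi .
\]
Assumption~\ref{ass:gap} gives $M_j\le Ce^{-(\gamma-\varrho/4)|x-j|^2}$, so
$\sum_jM_j^2\le C$. Let $\chi_j=\chi(\cdot-j)$ be a smooth, compactly supported
partition of unity. Since $\nabla^2V$ is bounded, $\log M_j$ is bounded in $C^1$
on the support of $\chi_j$, uniformly in $j$. Hence the fields
$q_j=\chi_jW/M_j$ satisfy $\sum_j\|q_j\|_{H^1(dx)}^2\le C$.

Let $q_j^R$ be $q_j$ with the frequencies $|\zeta|>R$ deleted, and set
$\phi=\sum_{|j|\le R}G_jq_j^R$. Then
\[
 \phi\sqrt\pi-W=\sum_{|j|\le R}M_j(q_j^R-q_j)-\sum_{|j|>R}\chi_jW .
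\]
The first sum has $L^2(dx)$ norm at most $C/R$, by Cauchy--Schwarz in $j$ and
Plancherel's theorem. The second does too, by the bound on $|x|W$.

Finally, each $G_j$ is a Gaussian function, and
$|\widehat G_j(\zeta)|\le e^{CR^2-|\zeta|^2/4\gamma}$ for $|j|\le R$.
Convolving with the transform of $q_j^R$ gives
$|\widehat\phi(\zeta)|\le e^{CR^2-(|\zeta|-R)_+^2/4\gamma}$. Since
$1/\gamma>\sigma^2$,
\[
 \|\phi\|_{\cH}^2\le e^{CR^2}\int
 \exp\Bigl\{\frac{\sigma^2|\zeta|^2}2-\frac{(|\zeta|-R)_+^2}{2\gamma}\Bigr\}d\zeta
 \le e^{C'R^2}.\qedhere
\]
\end{proof}

\begin{remark}[Bottlenecks]
The constant $c$ depends on the target. Suppose that two modes are separated by
a region of $\pi$-mass much smaller than $\eps$, and apply
\eqref{eq:bottleneck} to a function that varies only in that region. The result
is the usual Langevin bottleneck bound, up to a factor close to one. The
interaction can lift this bound only when $\eps$ is comparable to the mass of
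the bottleneck or smaller.
\end{remark}

\subsection{Global convergence at the linearized rate}

\begin{theorem}[Exact exponential rate]\label{thm:late}
Suppose that Assumption~\ref{ass:gap} holds. Then
\begin{equation}\label{eq:late}
 \KL(\mu_t\|\pi)\le C\eps\,e^{-2\lambda_\eps(t-t_*)},\qquad t\ge t_*,
\end{equation}
where $t_*=C\ell/\eps$ in general and $t_*=C(\log\ell)/\eps$ for Mat\'ern
kernels. Moreover, for each fixed $\eps$,
\[
 \lim_{\delta\downarrow0}\frac{T_\eps(\delta)}{\log(1/\delta)}=\frac1{2\lambda_\eps}.
\]
\end{theorem}

\begin{proof}
Let $t_0$ be the first time at which $\KL(\mu_t\|\pi)\le\eps$. By
\eqref{eq:baseline}, $t_0\le C\ell/\eps$. For Mat\'ern kernels,
Corollary~\ref{cor:matern} gives entropy at most $C\ell^C\eps$ at time
$1/\eps$. Restarting \eqref{eq:baseline} there gives $t_0\le C(\log\ell)/\eps$.
In either case, \eqref{eq:diss} implies
\begin{equation}\label{eq:smallv}
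 \frac1\eps\int_{t_0}^\infty\|v_t\|_\infty^2\,dt\le\Psi(0).
\end{equation}

\emph{Step 1: entry into $L^2(\pi)$.} Compare the nonlinear diffusion with the
Langevin diffusion started from $\mu_{t_0}$ at time $t_0$. By
\eqref{eq:smallv}, the Girsanov density has fourth moment at most $C$. For
$g\ge0$, H\"older's inequality gives
\[
 \int g\,d\mu_t\le C\Bigl(\int Q_{\eps(t-t_0)}(g^{4/3})\,d\mu_{t_0}\Bigr)^{3/4}.
\]
Let $p$ be a large multiple of $\ell^2$. By \eqref{eq:harnack},
\eqref{eq:tails} and Jensen's inequality,
$\int Q_1G\,d\mu_{t_0}\le C\|G\|_{L^p(\pi)}$ for all $G\ge0$. Gross'
hypercontractivity theorem \cite[Theorem~5.2.3]{BGL14} gives
$\|Q_\tau G\|_{L^p(\pi)}\le\|G\|_{L^{3/2}(\pi)}$ for $\tau=\log(2p)/(2\alpha)$.
So at time $t_1=t_0+(1+\tau)/\eps$ we have $\int g\,d\mu_{t_1}\le C\|g\|$. In
other words, $\|r_{t_1}\|\le C$.

\emph{Step 2: decay.} Let $f=r-1$. By \eqref{eq:energy} and \eqref{eq:S},
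\[
 \frac12\frac d{dt}\|f\|^2=-\cE(f)+\int f\,v\cdot\nabla f\,d\pi .
\]
The last term is at most $\frac12\cE(f)+\|v\|_\infty^2\|f\|^2/(2\eps)$. With
\eqref{eq:smallv}, this gives $\|f_t\|^2\le Ce^{-\lambda_\eps(t-t_1)}$.

Since $v=Sf$, the same term is also at most $K\|f\|\cE(f)$, where
$K=\sqrt{\Psi(0)/\eps}$. Thus $y=\|f\|$ satisfies $y'\le-\lambda_\eps y(1-Ky)$
while $Ky\le1$. Solving this inequality gives
\begin{equation}\label{eq:local}
 K\|f_{t_2}\|\le\tfrac12\quad\Longrightarrow\quad
 \|f_t\|\le2\|f_{t_2}\|e^{-\lambda_\eps(t-t_2)}\quad\text{for }t\ge t_2 .
\end{equation}
The hypothesis holds at $t_2=t_1+C\ell/\lambda_\eps$, and Theorem~\ref{thm:gap}
gives $t_2\le t_1+C/\eps$. Since $\KL(\mu_t\|\pi)\le\|f_t\|^2$, we obtain
\eqref{eq:late}.

\emph{Step 3: optimality.} In this step constants may depend on $\eps$. Let
$\varphi$ be a minimizer for $\lambda_\eps$. Choose a bounded mean-zero $g$
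with $\int g\varphi\,d\pi=1$, and take $f_0=\beta g$ with $\beta>0$ small. By
\eqref{eq:local}, $\|f_t\|\le C\beta e^{-\lambda_\eps t}$. Testing the equation
against $\varphi$ gives
\[
 \frac d{dt}\Bigl(e^{\lambda_\eps t}\int f_t\varphi\,d\pi\Bigr)
 =e^{\lambda_\eps t}\int f_t\,v_t\cdot\nabla\varphi\,d\pi
 =O(\beta^2e^{-\lambda_\eps t}).
\]
Hence $\int f_t\varphi\,d\pi\ge\frac\beta2e^{-\lambda_\eps t}$ for small
$\beta$. On the other hand,
\[
 \int f_t\varphi\,d\pi\le M\|f_t\|_{L^1(\pi)}
 +\|\varphi\mathbf 1_{|\varphi|>M}\|\,\|f_t\| .
\]
Taking $M$ large gives $\|f_t\|_{L^1(\pi)}\ge ce^{-\lambda_\eps t}$. Pinsker's
inequality and \eqref{eq:late} now give the limit.
\end{proof}

For a Mat\'ern kernel, accuracy $\eps^q$ is therefore reached in time
$C(q+\log\ell)/\eps$. The bound \eqref{eq:baseline} requires a time of order
$q\ell/\eps$.

\section{Conclusion and discussion}\label{sec:disc}

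\subsection{What the interaction contributes}

At small noise the Stein term removes the error at frequencies where
$\widehat\Psi$ dominates $\eps$, and diffusion only has to remove the rest. The
spectral decay of the kernel sets the time needed for a fixed accuracy, and
rougher kernels are faster. The Gaussian tails of the target set the order
$\eps\log(1/\eps)$ of the final rate. All of these gains are relative to
Langevin dynamics at the same noise level. Since $\KSD^2\le\Psi(0)I$, the
dissipation at any law is at most that of Langevin dynamics with strength
$\eps+\Psi(0)$.

\subsection{Open directions}

We have not tracked the dependence on the dimension or optimized the powers of
the logarithms. The exponent of $\eps$ in Corollary~\ref{cor:matern} is sharp
for the nonlinear flow. The exponent of $\delta$ is shown to be sharp only for
the underlying inequality (Remark~\ref{rem:static}), and we do not claim that
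the requirement $N\ge T/\delta$ is optimal. Theorem~\ref{thm:late} concerns the
mean-field flow only. For the Gaussian kernel we do not know whether its delay
$t_*$ can be shortened. Finally, kernels with polynomial spatial decay would
need a replacement for Lemma~\ref{lem:tails}.

\appendix

\section{Regularity for Stein's equation}

\begin{lemma}\label{lem:stein}
Let $R\ge2$ and let $F$ be measurable with $|F|\le1$. There is a continuous
field $w$, supported in $B_{2R}$, such that:
\begin{enumerate}
\item[(i)] $\cT w=F-\pi(F)$ a.e.\ on $B_R$, and $|\cT w|\le R^C$ a.e.;
\item[(ii)] $\|w\|_\infty+\|w\|_{H^1(dx)}\le R^C$ and
$|w(x)-w(y)|\le R^C|x-y|\log(2+|x-y|^{-1})$;
\item[(iii)] $\|\nabla w\|\le C\|F\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u=-\int_0^\infty(Q_tF-\pi(F))\,dt$, so that $Lu=F-\pi(F)$. By
\eqref{eq:harnack} with $p=2$ and the Poincar\'e inequality,
\[
 |Q_tF(x)-\pi(F)|\le\min\{2,\,Ce^{C|x|^2-\alpha t}\}.
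\]
Hence $|u|\le C\langle x\rangle^2$. After rescaling a ball of radius $1/R$
centered in $B_{3R}$ to unit size, $L$ has bounded drift. The interior
$W^{2,q}$ estimate \cite[Theorem~9.11]{GT01} with $q>d$, followed by Sobolev
embedding, gives $|\nabla u|\le CR^3$ on $B_{3R}$. The equation then gives
$|\Delta u|\le CR^4$ there.

Let $\chi_R$ be a standard cutoff, equal to $1$ on $B_R$ and supported in
$B_{2R}$. Put $U=\chi_Ru$ and $w=\nabla U$. Then $\cT w=LU$ and
$|\nabla U|+|\Delta U|\le R^C$, which proves (i). Property (iii) follows from
\eqref{eq:basic}. The $H^1$ bound follows from
$\|\nabla^2U\|_{L^2(dx)}=\|\Delta U\|_{L^2(dx)}$. Finally,
\[
 w(x)=c\int\frac{x-z}{|x-z|^d}\,\Delta U(z)\,dz .
\]
In $w(x)-w(y)$, the region $|x-z|\le2|x-y|$ contributes at most $R^C|x-y|$.
Outside it, the two kernels differ by at most $C|x-y||x-z|^{-d}$. Integrating
this over $B_{2R}$ gives the logarithm in (ii).
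\end{proof}

\end{document}
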